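# The Optimal Dynamic Regret of Online Density Ratio Estimation for Every Offline Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous covariate shift, a learner must track the density ratio between a drifting stream and a fixed offline distribution. For log-linear ratios, Zhang, Zhang, Zhao and Sugiyama proved an $\tilde O(T^{1/3}V^{2/3})$ dynamic regret bound, where $V$ bounds the total variation of the stream. We ask which offline distributions make tracking hard. For every offline distribution and every bounded feature map, we determine the minimax dynamic regret up to a factor $\log^2T$ and an additive term for the finite offline sample. The answer is an explicit maximum over subspaces of features, and it depends on the mean square root of their leverage scores. One algorithm, built from convex programs of polynomial size, attains it without knowing $V$ or the offline distribution. Under the non-degeneracy condition of the earlier analysis, with constant $\alpha$, the optimal rate is $d^{1/2}\alpha^{-1/3}T^{1/3}V^{2/3}$. Without that condition, problems with identical feature covariance realize a continuum of regret exponents.

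## 1 Introduction

Importance weighting corrects covariate shift by weighting each labeled example with the ratio of the test density to the training density. Zhang et al. [1] studied a test distribution $\mathcal D_t$ that changes in every round and is seen through one unlabeled point. They reduced the problem to minimizing the dynamic regret of an online density ratio estimator. For a log-linear model with features $\phi(x)\in\mathbb R^d$, their online ensemble has regret $\tilde O(T^{1/3}V_T^{2/3})$, where $V_T=\sum_t\|\mathcal D_t-\mathcal D_{t-1}\|_1$.

The offline distribution $\mathcal D_0$ plays two roles in this problem. Drift is charged in $L^1(\mathcal D_0)$, while regret is paid in $L^2(\mathcal D_0)$. A change concentrated on rare inputs is therefore cheap for the environment relative to its cost for the learner. The analysis in [1] handles this by converting $V_T$ into a path length of parameters, through a non-degeneracy constant $\alpha$. That leaves open how the best achievable regret depends on $\mathcal D_0$.

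We answer this question. For a subspace $F$ of parameters, let $k_F$ be its dimension, $\lambda_F$ the smallest variance of a unit direction in it, and $\ell_F$ the mean square root of its leverage score. Given enough offline data, the minimax regret under $V_T\le V$ is, up to logarithms,

$$
T\cdot\sup_F\ \min\Big\{\lambda_F,\ k_F\Big(\frac{V}{T\ell_F}\Big)^{2/3}+\frac{k_F}{T}\Big\}.
$$

This holds separately for each $\mathcal D_0$, $\phi$, $T$ and $V$, with constants free of $d$. It has three consequences.

- Under the non-degeneracy condition, the optimal coefficient of $T^{1/3}V^{2/3}$ is $d^{1/2}\alpha^{-1/3}$. The coefficient in [1] is $d^{4/3}\alpha^{-2/3}$, and the dimension-optimal bound for exp-concave losses [9] would give $d^{1/3}\alpha^{-2/3}$.
- No $T^{1/3}$ bound holds uniformly over $\mathcal D_0$, even with one feature.
- The covariance spectrum determines the stationary rate, but does not determine even the exponent of the dynamic rate.

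**Technical Contributions.** Our upper and lower bounds come from the two sides of one semidefinite program on the offline sample. A primal solution writes any drift, up to a small error, as a combination of fixed vectors whose coefficients have $\ell_1$ norm $O(V)$. It also supplies a matrix of forgetting rates. The base-learner combines a moving average at these rates with a sparse correction of its lag. When the program has a large value, we round a dual certificate to a subspace on which no learner can track well.

## 2 Preliminaries

This section reviews related work and credits the tools that we use.

**Density Ratio Estimation.** Bregman divergence matching [2] covers the common estimators, and [1] brought it to the online setting. We use the normalized log-linear loss of [3]. Mazzetto and Upfal [4] found minimax rates for discrete and smooth densities under drift. Their rates are worst cases over those classes.

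**Dynamic Regret with Curved Losses.** Baby and Wang [5, 6] established the rate $T^{1/3}P_T^{2/3}$ in the parameter path length $P_T$. For exp-concave losses, its dimension factor was reduced to $d$ [7], to $d^{2/3}$ [8], and to the optimal $d^{1/3}$ [9]. These bounds apply here through the inequality $P_T=O(V_T/\alpha)$ of [1, Lemma 15], which we show loses a polynomial factor. For portfolio selection, [10] showed that exp-concavity need not yield the $T^{1/3}$ rate. Corollary 2 exhibits a related failure.

**Algorithmic Tools.** Learning coefficients in a dictionary of time series is due to [11]. We learn them with an unnormalized form of Prod [12]. The energy argument for the moving average follows the analysis of least mean squares [13], and the constraint penalty is a variant of [14]. Our program and its rounding are modeled on factorization mechanisms in differential privacy [15, 16], and were suggested by Lewis's change of density for subspaces of $L^1$ [17]. The lower bound uses Assouad's method on blocks of time.

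## 3 The Price of Drift for a Given Offline Distribution

This section sets up the problem, defines the complexity measure, and states the lower bound.

### 3.1 Problem Setup

Let $\phi:\mathcal X\to\mathbb R^d$ satisfy $\|\phi(x)\|\le R$, where $R\ge1$, and let $\Theta$ be the Euclidean unit ball. The model is

$$
r_\theta(x)=\exp\big(\theta^\top\phi(x)-A(\theta)\big),\qquad A(\theta)=\log\mathbb E_{\mathcal D_0}e^{\theta^\top\phi},\qquad\theta\in\Theta .
$$

Its values lie in $[1/\beta,\beta]$, where $\beta=e^{2R}$. The learner holds a set $S_0$ of $N$ independent inputs from $\mathcal D_0$. In round $t\in[T]$, it outputs an estimate $\hat r_t$ of $r_t=d\mathcal D_t/d\mathcal D_0$ and then sees an independent point $x_t\sim\mathcal D_t$. The distributions are fixed in advance.

We write $\|f\|_p$ for the $L^p(\mathcal D_0)$ norm, and $\|v\|_M^2=v^\top Mv$. Let $\bar\phi=\phi-\mathbb E_{\mathcal D_0}\phi$ and $\Sigma=\mathbb E_{\mathcal D_0}\bar\phi\bar\phi^\top$. The constants $c,C>0$ depend only on $R$ and may change between lines.

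**Assumption 1 (Realizable Drift).** There are $\theta_t^*\in\Theta$ with $r_t=r_{\theta_t^*}$, and $V_T=\sum_{t=2}^T\|r_t-r_{t-1}\|_1\le V$.

The performance measure is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\|\hat r_t-r_t\|_2^2 .
$$

**Remark 1 (relation to the setting of [1]).** The least squares, logistic and KL divergences are all comparable to the squared distance on $[1/\beta,\beta]$. Clipping an estimate to this interval can only reduce them. So under Assumption 1, the cumulative Bregman regret in [1, Proposition 2] has the same minimax order as $\mathrm{Reg}_T$. After rescaling $\phi$, every density ratio in the logistic model of [1] is some $r_\theta$. Conversely, every $r_\theta$ belongs to that model once a constant feature is appended. ◁

### 3.2 Lower Bound via Subspaces

Let $F\subseteq\mathbb R^d$ be a nonzero subspace on which $\Sigma$ is positive definite. Define

$$
k_F=\dim F,\quad \lambda_F=\min_{0\ne v\in F}\frac{\|v\|_\Sigma^2}{\|v\|^2},\quad \mathrm{lev}_F(x)=\max_{0\ne v\in F}\frac{(v^\top\bar\phi(x))^2}{\|v\|_\Sigma^2},\quad \ell_F=\mathbb E_{\mathcal D_0}\sqrt{\mathrm{lev}_F}.
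$$

For a $\Sigma$-orthonormal basis $(v_j)$ of $F$, we have $\mathrm{lev}_F=\sum_j(v_j^\top\bar\phi)^2$. Thus $\mathrm{lev}_F$ has mean $k_F$, and $\ell_F\le\sqrt{k_F}$. The quantity $\ell_F$ is much smaller than $\sqrt{k_F}$ when the features in $F$ live on rare inputs. It is monotone under inclusion, and

$$
\ell_F\ge\frac{k_F\sqrt{\lambda_F}}{2R},\qquad \ell_F\ge\mathbb E_\sigma\Big\|\sum\nolimits_j\sigma_jv_j^\top\bar\phi\Big\|_1, \tag{1}
$$

where the $\sigma_j$ are independent uniform signs. The first inequality follows from $\mathrm{lev}_F\le4R^2/\lambda_F$, and the second from Jensen's inequality. Our complexity measure is

$$
\rho=\sup_F\rho_F,\qquad \rho_F=\min\Big\{\lambda_F,\ k_F\Big(\frac{V}{T\ell_F}\Big)^{2/3}+\frac{k_F}{T}\Big\}, \tag{2}
$$

with $\rho=0$ if $\Sigma=0$.

**Theorem 1.** *Fix any $\mathcal D_0$, $\phi$, $T$ and $V\ge0$. For every learner, even one that knows these four objects, some sequence satisfying Assumption 1 forces $\mathbb E\,\mathrm{Reg}_T\ge cT\rho$.*

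The hard sequence jumps between random vertices of a small cube in $F$. The next section shows that, up to logarithms, no other pattern of drift is harder.

## 4 Attaining the Lower Bound

### 4.1 Density Ratio Estimation via Corrected Moving Averages

Let $\hat{\mathbb E}$ denote the average over $S_0$. Define $\hat\Sigma$, $\hat A$, $\hat\lambda_F$ and $\hat\ell_F$ as above, with the empirical distribution in place of $\mathcal D_0$. Let $\tilde\phi_1,\dots,\tilde\phi_N$ be the offline feature vectors minus their average, and put $q_\theta=\exp(\theta^\top\phi-\hat A(\theta))$.

We run one base-learner for each target accuracy

$$
\lambda\in\Lambda=\{2^{-j}:2\le j\le2+\lceil\log_2T\rceil\}.
$$

**Offline Design.** Let $k\le R^2/\lambda$ be the number of eigenvalues of $\hat\Sigma$ that exceed $\lambda$. If $k=0$, the base-learner always outputs $0$, and we set $\Gamma=0$. Otherwise, let the rows of $O\in\mathbb R^{k\times d}$ be the corresponding orthonormal eigenvectors. Put $U=O\hat\Sigma^{1/2}$, and let $U^+$ be its pseudoinverse. Over $Q\in\mathbb R^{k\times k}$ and $b_1,\dots,b_N\in\mathbb R^k$, solve

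$$
\Gamma^2=\min\ \mathrm{tr}\,Q\quad\text{s.t.}\quad b_ib_i^\top\preceq Q\ \ (i\in[N]),\quad \|U-W\|_{\rm op}\le\sqrt\lambda,\quad W=\frac1N\sum_{i=1}^Nb_i\tilde\phi_i^\top . \tag{3}
$$

By Schur complements, this is a semidefinite program. The choice $b_i=(U^+)^\top\tilde\phi_i$, $Q=4R^2I/\lambda$ is feasible, while $Q=0$ is not. Hence $0<\Gamma\le2R^2/\lambda$.

The purpose of (3) is as follows. A parameter change $v$ moves $W\theta$ by $\sum_i(v^\top\tilde\phi_i/N)\,b_i$. The $\ell_1$ norm of these coefficients is, up to constants, the empirical total variation of the change.

**Base-learner.** The forgetting rates are

$$
\Xi_t=\frac{\lambda}{\Gamma^2}Q+\frac1{t+3}I .
$$

For each index $a=(\tau,i,\pm)$ with $2\le\tau\le T$ and $i\in[N]$, define

$$
h_a(t)=0\ \ (t<\tau),\qquad h_a(\tau)=\pm b_i,\qquad h_a(t+1)=(I-\Xi_t)h_a(t)\ \ (t\ge\tau).
$$

This is the lag of a moving average after its target jumps by $\pm b_i$ at time $\tau$.

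Start with $s_1=0$ and $w_{1,a}=\lambda^3/N$. In round $t$, compute

$$
u_t=s_t+\sum\nolimits_aw_{t,a}h_a(t),\qquad \hat u_t=\Pi_{U\Theta}(u_t),\qquad \theta_{t,\lambda}=U^+\hat u_t\in\Theta,
$$

where $\Pi$ is Euclidean projection. Put $z_t=u_t-\hat u_t$ and $\bar z_t=z_t/\max\{1,\|z_t\|\}$. After seeing $x_t$, form

$$
g_t=(U^+)^\top\big(\nabla\hat A(\theta_{t,\lambda})-\phi(x_t)\big),\qquad G_t=4\beta g_t+16\beta^4\bar z_t .
$$

With $\eta=\sqrt\lambda/(40\beta^4\Gamma)$, update

$$
s_{t+1}=s_t+\Xi_t(\hat u_t-G_t-s_t),\qquad w_{t+1,a}=w_{t,a}\big(1-\eta\langle G_t,h_a(t)\rangle\big). \tag{4}
$$

**Meta-learner.** We aggregate by Hedge on the logarithmic loss, with rate $\eta_0=1/(64\beta^4)$:

$$
p_{t,\lambda}\propto\prod_{\tau<t}q_{\theta_{\tau,\lambda}}(x_\tau)^{\eta_0},\qquad \hat\theta_t=\sum_{\lambda\in\Lambda}p_{t,\lambda}\theta_{t,\lambda},\qquad \hat r_t=q_{\hat\theta_t}.
$$

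The algorithm needs only $S_0$, $\phi$, $R$ and $T$. Each base-learner solves (3) once. In each round it performs one projection onto an ellipsoid and $\mathrm{poly}(N,T,d)$ arithmetic operations. We treat these convex problems as solved exactly.

### 4.2 Theoretical Guarantees

Apart from offline error, a base-learner has regret of order $T\lambda+(k+V\Gamma/\sqrt\lambda)\log T$ (Lemma 3). The following proposition links $\Gamma$ to the lower bound.

**Proposition 1.** *Suppose $k\ge1$, and let $H=1+\log k$. There is a nonzero subspace $F$ with*

$$
\hat\lambda_F\ge\frac{\lambda}{4H^2}\qquad\text{and}\qquad\Gamma\le\frac{6H\,k_F^{3/2}}{\hat\ell_F}.
$$

To account for the offline sample, let $d_\varepsilon=\mathrm{tr}\big(\Sigma(\Sigma+\varepsilon I)^{-1}\big)$ and define

$$
\varepsilon_N=\inf\{\varepsilon>0:\ d_\varepsilon+\log(eNT)\le N\varepsilon\}\ \le\ \min\Big\{\frac dN,\frac R{\sqrt N}\Big\}+\frac{\log(eNT)}N .
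$$

This is the usual effective-dimension rate for one-step estimation.

**Theorem 2.** *Suppose $r_t\le\beta$ for all $t$. Let $\theta_1^*,\dots,\theta_T^*\in\Theta$ be any fixed sequence with $\sum_{t=2}^T\|r_{\theta_t^*}-r_{\theta_{t-1}^*}\|_1\le V$. Then the algorithm satisfies*

$$
\mathbb E\,\mathrm{Reg}_T\le C\log^2(eT)\,\big(T\rho+T\varepsilon_N+1\big)+C\sum_{t=1}^T\|r_{\theta_t^*}-r_t\|_2^2 .
$$

Under Assumption 1, the last sum vanishes. So whenever $\varepsilon_N\le\rho+1/T$, the minimax regret lies between $cT\rho$ and $C\log^2(eT)(T\rho+1)$. Theorem 2 also covers ratios outside the model, which the regret bound of [1] excludes.

**Discussion on Assumptions.** As in [1], the constants are exponential in $R$. Our bound holds in expectation, whereas theirs holds with high probability, and our algorithm costs more per round. We do not claim that the offline term is optimal for every instance. Theorem 1 concerns the density ratio and is not a lower bound on the excess risk of a downstream predictor.

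## 5 Illustrations

We now evaluate $\rho$ in three settings, assuming $0<V\le T$. By Theorems 1 and 2, each evaluation is a statement about minimax regret.

**Non-degenerate Features.** For features with an intercept, the condition of [1, Lemma 15] implies

$$
\|v^\top\bar\phi\|_1\ge\alpha\|v\|\quad\text{for all }v\in\mathbb R^d. \tag{5}
$$

**Corollary 1.** *Under (5), $T\rho\le d+Cd^{1/2}\alpha^{-1/3}T^{1/3}V^{2/3}$. For every $d$ and $0<\alpha\le1/\sqrt{2d}$, some instance satisfying (5) has $T\rho\ge cd^{1/2}\alpha^{-1/3}T^{1/3}V^{2/3}$ for all sufficiently large $T/V$.*

Passing through the parameter path length and applying [9] gives a coefficient larger by $(\alpha\sqrt d)^{-1/3}$. Since (5) forces $\alpha\sqrt d\le R$, this factor is bounded below, and it can be arbitrarily large.

**Worst-case Offline Distribution.**

**Corollary 2.** *The supremum of $T\rho$ over all $\mathcal D_0$ and $\phi:\mathcal X\to\mathbb R^d$ is, up to constants,*

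$$
\min\{d,\sqrt T\}+\min\{d^{1/4}\sqrt{TV},\ T^{3/5}V^{2/5}\}.
$$

In particular, any $\tilde O(T^{1/3}V^{2/3})$ guarantee must hide an unbounded dependence on $\mathcal D_0$.

**Equal Covariance, Different Exponents.** Fix $s>1$ and $\omega\in[0,s-1)$. Let $\phi$ consist of the blocks

$$
\phi^{(j)}=2^{-j(s-\omega)/2}B_j\,\sigma^{(j)},\qquad j=0,\dots,\lceil\log_2T\rceil .
$$

Here $B_j\sim\mathrm{Bernoulli}(2^{-j\omega})$ and $\sigma^{(j)}$ is uniform on $\{\pm1\}^{2^j}$, all independent. The covariance of block $j$ is $2^{-js}I$ for every $\omega$. The norm of $\phi$ is bounded in terms of $s$ and $\omega$.

**Corollary 3.** *For these features, with constants depending only on $s$ and $\omega$,*

$$
\rho\asymp T^{-s/(s+1)}+(V/T)^{2s/(3s+2+\omega)}.
$$

All these problems have the same $\Sigma$, the same $\varepsilon_N$ and the same stationary rate. Their drift exponents fill an interval.

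## 6 Conclusion

We determined the minimax dynamic regret of log-linear density ratio estimation for each offline distribution, up to logarithms and an offline term. Random drift within one subspace is nearly the hardest drift (Theorem 1). A corrected moving average, designed from the offline sample, nearly matches it (Theorem 2). Removing the logarithms and the exponential dependence on $R$ remains open.

## A Omitted Details for Section 3

### A.1 Proof of Theorem 1

Fix $F$ with a $\Sigma$-orthonormal basis $v_1,\dots,v_k$. Let $\kappa^2=c_0\rho_F/k$ for a small constant $c_0\le1/(8\beta)$. For $\sigma\in\{\pm1\}^k$, put $\theta_\sigma=\kappa\sum_j\sigma_jv_j$. Then $\|\theta_\sigma\|^2\le\kappa^2k/\lambda_F\le1$.

Split time into blocks of length $n=\lceil1/(4\beta\kappa^2)\rceil$, the last possibly shorter. On each block, use $\theta_\sigma$ with a fresh uniform $\sigma$.

*Drift.* If $(V/(T\ell_F))^{2/3}\le1/T$, then $\kappa^2\le2c_0/T$. So $n\ge T$ and $V_T=0$.

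Otherwise, $\kappa^3\le(2c_0)^{3/2}V/(T\ell_F)$. There are at most $T/n\le4\beta\kappa^2T$ changes. By Lemma 1 below and (1), each has expected size at most $C\kappa\ell_F$. Hence $\mathbb EV_T\le Cc_0^{3/2}V\le V/8$ for small $c_0$. In both cases, $\Pr(V_T>V)\le1/8$.

*Error.* Let $\hat\sigma_t$ minimize $\|\hat r_t-r_{\theta_\sigma}\|_2$ over $\sigma$, and let $Y_t$ count its wrong coordinates. The triangle inequality and Lemma 1 give

$$
\|\hat r_t-r_t\|_2^2\ge\tfrac14\|r_{\theta_{\hat\sigma_t}}-r_t\|_2^2\ge c\kappa^2Y_t .
$$

Condition on all signs except one sign of the current block. The KL divergence in the model is the Bregman divergence of $A$. So flipping this sign changes the law of one observation by at most $2\beta\kappa^2$ in KL divergence, again by Lemma 1.

The learner has seen at most $n-1$ observations from this block, so the total divergence is at most $1/2$. By Pinsker's inequality, it gets the sign wrong with probability at least $1/4$.

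Thus $Y=\sum_tY_t$ satisfies $\mathbb EY\ge kT/4$ and $Y\le kT$. It follows that $\mathbb E[Y\mathbf 1\{V_T\le V\}]\ge kT/8$. Some fixed admissible sequence therefore has $\mathbb E\,\mathrm{Reg}_T\ge c\kappa^2kT\ge cT\rho_F$. Choose $F$ with $\rho_F\ge\rho/2$. ∎

### A.2 Useful Lemma

The next lemma holds for any base distribution, including the empirical one.

**Lemma 1.** *Let $\theta,\theta'\in\Theta$, $p\in\{1,2\}$ and $f=(\theta-\theta')^\top\bar\phi$. Then $\Sigma/\beta\preceq\nabla^2A(\theta)\preceq\beta\Sigma$, and*

$$
\tfrac12\|f\|_p\le\|\log r_\theta-\log r_{\theta'}\|_p\le2\beta\|f\|_p,\qquad c\|f\|_p\le\|r_\theta-r_{\theta'}\|_p\le C\|f\|_p .
$$

*Proof.* The first claim follows from $v^\top\nabla^2A(\theta)v=\min_a\mathbb E_{\mathcal D_0}[r_\theta(v^\top\phi-a)^2]$.

Let $g=\log r_\theta-\log r_{\theta'}$. Then $f=g-\mathbb E_{\mathcal D_0}g$. By the mean value theorem, $g=f-\mathbb E_{\mathcal D_0}[r_{\theta''}f]$ for some $\theta''\in\Theta$. These two identities give the second claim. The third follows because the logarithm is bi-Lipschitz on $[1/\beta,\beta]$. ∎

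## B Omitted Details for Section 4

### B.1 Proof of Proposition 1

Consider all matrices $\frac1N\sum_ib_i\tilde\phi_i^\top+E$, where $\|E\|_{\rm op}\le\sqrt\lambda$ and all $b_ib_i^\top\preceq Q$ for a common $Q$ with $\mathrm{tr}\,Q\le\Gamma^2/4$. They form a compact convex set, which does not contain $U$ by the definition of $\Gamma$. So some $Z\in\mathbb R^{k\times d}$ strictly separates $U$ from this set.

For a given $Q$, take $b_i=QZ\tilde\phi_i/\|Z\tilde\phi_i\|_Q$, or zero if the denominator vanishes. Maximizing over $E$ then gives, for every $Q\succeq0$ with $\mathrm{tr}\,Q\le\Gamma^2/4$,

$$
\langle Z,U\rangle>\frac1N\sum_i\|Z\tilde\phi_i\|_Q+\sqrt\lambda\,\|Z\|_*, \tag{6}
$$

where $\|\cdot\|_*$ is the nuclear norm.

Write $Z\hat\Sigma Z^\top=\sum_{j\le k}\nu_j^2p_jp_j^\top$, with orthonormal $p_j$ and $\nu_1\ge\dots\ge\nu_k\ge0$. Let $n$ maximize $n\nu_n$. Since $U=O\hat\Sigma^{1/2}$ and $\|O\|_{\rm op}=1$,

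$$
0<\langle Z,U\rangle\le\|Z\hat\Sigma^{1/2}\|_*=\sum\nolimits_j\nu_j\le Hn\nu_n .
$$

The vectors $v_j=Z^\top p_j/\nu_j$, for $j\le n$, are $\hat\Sigma$-orthonormal. Let $P$ be the matrix with these columns, and let $F_0$ be their span. Then $\|Z\|_*\ge\nu_n\|P\|_*$.

Take $Q=\frac{\Gamma^2}{4n}\sum_{j\le n}p_jp_j^\top$. This choice gives

$$
\|Z\tilde\phi_i\|_Q^2\ge\frac{\Gamma^2\nu_n^2}{4n}\sum_{j\le n}(v_j^\top\tilde\phi_i)^2 .
$$

Substituting into (6) and dividing by $\nu_n$, we obtain

$$
Hn>\frac{\Gamma}{2\sqrt n}\,\hat\ell_{F_0}+\sqrt\lambda\,\|P\|_* . \tag{7}
$$

By (7), at least $n/2$ singular values of $P$ are at most $2H/\sqrt\lambda$. Let $F$ be the image under $P$ of the span of their right singular vectors. For $y$ in that span, $\|Py\|_{\hat\Sigma}=\|y\|$ and $\|Py\|\le2H\|y\|/\sqrt\lambda$. Hence $\hat\lambda_F\ge\lambda/(4H^2)$.

Finally, $k_F\ge n/2$ and $\hat\ell_F\le\hat\ell_{F_0}$. So (7) gives $\Gamma\le2H(2k_F)^{3/2}/\hat\ell_F\le6Hk_F^{3/2}/\hat\ell_F$. ∎

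### B.2 Proof of Theorem 2

#### B.2.1 Main Proof

Let $\mu=C_0(\rho+\varepsilon_N+1/T)$ for a large constant $C_0\ge1$, and let $H_0=1+\log(R^2T)$. If $8H_0^2\mu>1/4$, the theorem follows from $\mathrm{Reg}_T\le\beta^2T$. Otherwise, fix $\lambda\in\Lambda$ with

$$
8H_0^2\mu\le\lambda<16H_0^2\mu .
$$

From now on, $k$, $\Gamma$, $U$ and $W$ refer to this $\lambda$. Since $k\le R^2T$, we have $H\le H_0$. Define

$$
\Delta_t(\theta)=\|\theta-\theta_t^*\|_{\hat\Sigma}^2,\qquad e_t=\nabla\hat A(\theta_t^*)-\mathbb E_{\mathcal D_t}\phi,\qquad \gamma_t=\lambda+\|e_t\|^2_{(\Sigma+\mu I)^{-1}},
$$

$$
\hat V=\frac1N\sum_{t=2}^T\sum_{i=1}^N\big|(\theta_t^*-\theta_{t-1}^*)^\top\tilde\phi_i\big| .
$$

The only randomness in these definitions is $S_0$. We use three lemmas, proved in Appendix B.2.2.

**Lemma 2 (offline sample).** *With probability at least $1-1/T$, both of the following hold.*

*(a) Every $f=a+v^\top\phi$ satisfies $\|f\|_2^2\le2(\hat{\mathbb E}f^2+\mu\|v\|^2)$. Moreover, $\Sigma+\mu I\preceq2(\hat\Sigma+\mu I)$.*

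*(b) Every subspace $F$ with $\hat\lambda_F\ge2\mu$ satisfies $k_F\le T\rho$ and $Vk_F^{3/2}/\hat\ell_F\le CT\rho^{3/2}$.*

Call this event $\mathcal E$. The next two lemmas condition on a sample $S_0$ in $\mathcal E$.

**Lemma 3 (base-learner).**

$$
\mathbb E\sum\nolimits_t\Delta_t(\theta_{t,\lambda})\le C\sum\nolimits_t\gamma_t+C\big(k+\hat V\Gamma/\sqrt\lambda\big)\log(eT).
$$

**Lemma 4 (meta-learner).**

$$
\mathbb E\sum\nolimits_t\Delta_t(\hat\theta_t)\le C\,\mathbb E\sum\nolimits_t\Delta_t(\theta_{t,\lambda})+C\sum\nolimits_t\gamma_t+C\log|\Lambda| .
$$

We bound the terms in turn.

*The design terms.* Suppose $k\ge1$, since otherwise they vanish. On $\mathcal E$, Lemma 2(b) applied to the row space of $O$ gives $k\le T\rho$. The subspace of Proposition 1 also has $\hat\lambda_F\ge2\mu$, so

$$
V\Gamma/\sqrt\lambda\le CH_0T\rho^{3/2}/\sqrt\lambda\le CT\rho .
$$

Next, $\frac1N\sum_i|v^\top\tilde\phi_i|\le2\hat{\mathbb E}|v^\top\bar\phi|$ for every $v$. Lemma 1 therefore gives $\mathbb E\hat V\le CV$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\hat V\Gamma/\sqrt\lambda]\le CT\rho$. This includes the case $V=0$, where $\hat V=0$ almost surely.

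*The terms $\gamma_t$.* Write $r^*=r_{\theta_t^*}$. Then

$$
e_t=\frac{\hat{\mathbb E}\big[r^*(\phi-\nabla A(\theta_t^*))\big]}{\hat{\mathbb E}r^*}+\mathbb E_{\mathcal D_0}\big[(r^*-r_t)\bar\phi\big].
$$

The numerator is an average of $N$ independent mean-zero vectors, and the denominator is at least $1/\beta$. By Lemma 1, the first term has expected squared $(\Sigma+\mu I)^{-1}$-norm at most $\beta^4d_\mu/N\le C\mu$. By Cauchy–Schwarz, the second term has norm at most $\|r^*-r_t\|_2$. Thus

$$
\mathbb E\gamma_t\le C\lambda+2\|r_{\theta_t^*}-r_t\|_2^2 .
$$

*From parameters to ratios.* On $\mathcal E$, Lemma 2(a) and the empirical form of Lemma 1 give, for every $\theta\in\Theta$,

$$
\|\log q_\theta-\log q_{\theta_t^*}\|_2^2\le8\beta^2\big(\Delta_t(\theta)+\mu\big). \tag{8}
$$

Hence $\|\hat r_t-q_{\theta_t^*}\|_2^2\le C(\Delta_t(\hat\theta_t)+\mu)$. Since $q_{\theta_t^*}=r^*/\hat{\mathbb E}r^*$, we also have $\mathbb E\|q_{\theta_t^*}-r^*\|_2^2\le C/N\le C\mu$. The complement of $\mathcal E$ contributes at most $\beta^2$ to the expected regret.

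Combining these bounds with Lemmas 3 and 4 yields

$$
\mathbb E\,\mathrm{Reg}_T\le CT\lambda+C(T\rho+1)\log(eT)+C\sum\nolimits_t\|r_{\theta_t^*}-r_t\|_2^2 .
$$

The theorem follows from $\lambda<16H_0^2\mu$. ∎

#### B.2.2 Useful Lemmas

**Proof of Lemma 2.** Let $Y=(1,(\Sigma+\mu I)^{-1/2}\bar\phi)$. Since $\mu\le1$,

$$
\mathbb EYY^\top\preceq I,\qquad \mathbb E\|Y\|^2=1+d_\mu,\qquad \|Y\|^2\le5R^2/\mu .
$$

Every $f=a+v^\top\phi$ can be written as $w^\top Y$ with $\|w\|^2=\|f\|_2^2+\mu\|v\|^2$. By the choice of $\mu$, we have $d_\mu+\log(eNT)\le N\mu/C_0$.

For large $C_0$, Lemma 5 with $u=1/2$ shows that, with probability at least $1-1/(2T)$, all such $f$ satisfy

$$
\tfrac12\|w\|^2\le\hat{\mathbb E}f^2+\mu\|v\|^2\le\tfrac32\|w\|^2. \tag{9}
$$

The functions $|w^\top Y|$ with $\|w\|\le1$ have variance at most one. By the contraction inequality, their Rademacher complexity is at most $\sqrt{(1+d_\mu)/N}$. For large $C_0$, Lemma 6 with $u=\log(2T)$ shows that, with probability at least $1-1/(2T)$, all such $f$ satisfy

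$$
\|f\|_1\le\hat{\mathbb E}|f|+\sqrt\mu\,\|w\|. \tag{10}
$$

Assume both events. Apply the left side of (9) to $f_v=v^\top(\phi-\hat{\mathbb E}\phi)$, and the right side to $v^\top\bar\phi$. Since a variance is at most any corresponding second moment,

$$
\tfrac12(\Sigma+\mu I)\preceq\hat\Sigma+\mu I\preceq\tfrac32(\Sigma+\mu I).
$$

Together with (9), this proves (a).

Now suppose $\hat\lambda_F\ge2\mu$. For $v\in F$,

$$
\|v\|_\Sigma^2\ge\tfrac23\|v\|_{\hat\Sigma}^2-\tfrac13\mu\|v\|^2\ge\tfrac12\|v\|_{\hat\Sigma}^2 .
$$

Thus $\lambda_F\ge\mu>\rho$. Also, $\mathrm{lev}_F\le2\sum_j(v_j^\top\bar\phi)^2$ for a $\hat\Sigma$-orthonormal basis $(v_j)$ of $F$. By (9) and (10), every $v\in F$ satisfies

$$
\|v^\top\bar\phi\|_1\le2\|f_v\|_1\le2\hat{\mathbb E}|f_v|+2\sqrt{3\mu}\,\|v\|_{\hat\Sigma}.
$$

Average this inequality over a standard Gaussian combination $v$ of the $v_j$. We obtain

$$
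\ell_F\le C\big(\hat\ell_F+\sqrt{\mu k_F}\big)\le C\hat\ell_F,
$$

where the last step uses the empirical form of (1). Since $\lambda_F>\rho$, definition (2) forces $k_F(V/(T\ell_F))^{2/3}+k_F/T\le\rho$. This proves (b). ∎

**Proof of Lemma 3.** If $k=0$, then $\Delta_t(0)\le\lambda\le\gamma_t$. Assume $k\ge1$. Write $\theta_t=\theta_{t,\lambda}$, and let $\mathbb E_t$ be expectation over $x_t$ given the past. Put

$$
u_t^*=U\theta_t^*,\qquad y_t=W\theta_t^*,\qquad \delta_t=\hat u_t-u_t^*,\qquad o_t=u_t^*-y_t .
$$

By (3), $\|o_t\|^2\le\lambda$. Let $\theta_t^\perp=(I-O^\top O)\theta_t^*$. Then $\theta_t-\theta_t^*=U^+\delta_t-\theta_t^\perp$ and $\|\theta_t^\perp\|_{\hat\Sigma}^2\le\lambda$, so

$$
\Delta_t(\theta_t)\le\|\delta_t\|^2+\lambda. \tag{11}
$$

*Step 1: moments of the gradient.* For a unit vector $p$, let $v=U^+p$. Then $\|v\|_{\hat\Sigma}=1$ and $\mu\|v\|^2\le1$. We have $p^\top g_t=f(x_t)$ for $f=v^\top(\nabla\hat A(\theta_t)-\phi)$, and

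$$
\hat{\mathbb E}f^2\le\beta\,\hat{\mathbb E}[q_{\theta_t}f^2]=\beta\,v^\top\nabla^2\hat A(\theta_t)v\le\beta^2 .
$$

Lemma 2(a) and $r_t\le\beta$ give $\mathbb E_t(p^\top g_t)^2\le4\beta^3$. Writing $\bar g_t=\mathbb E_tg_t$, we conclude that

$$
\|\bar g_t\|\le2\beta^{3/2},\qquad \mathbb E_tG_tG_t^\top\preceq CI. \tag{12}
$$

Let $\mathcal H$ be the average of $\nabla^2\hat A$ along the segment from $\theta_t^*$ to $\theta_t$. Then $\bar g_t=M_t\delta_t+\epsilon_t$, where

$$
M_t=(U^+)^\top\mathcal HU^+,\qquad \epsilon_t=(U^+)^\top(e_t-\mathcal H\theta_t^\perp).
$$

Lemma 1 gives $I/\beta\preceq M_t\preceq\beta I$ and $\|(U^+)^\top\mathcal H\theta_t^\perp\|\le\beta\sqrt\lambda$. Moreover,

$$
U^+(U^+)^\top\preceq2(\hat\Sigma+\mu I)^{-1}\preceq4(\Sigma+\mu I)^{-1}.
$$

Hence $\|\epsilon_t\|^2\le C\gamma_t$.

*Step 2: the linearized loss controls the error.* We drop the index $t$ and use $u-y=z+\delta+o$. We claim that

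$$
\begin{aligned}
\langle\bar g,\delta+o\rangle&\ge\tfrac3{4\beta}\|\delta\|^2-C\gamma,\\
\langle\bar g,z\rangle&\ge-\tfrac1{4\beta}\|\delta\|^2-2\beta^3\langle\bar z,z\rangle-C\gamma,\\
\langle\bar z,z+\delta+o\rangle&\ge\tfrac12\langle\bar z,z\rangle-\tfrac12\lambda .
\end{aligned}
$$

The first line follows from Step 1 and Young's inequality.

For the second, suppose first that $\|z\|\le1$. Then $\langle\bar z,z\rangle=\|z\|^2$, and we apply Young's inequality to $(\beta\|\delta\|+\|\epsilon\|)\|z\|$. If $\|z\|>1$, then $\langle\bar z,z\rangle=\|z\|$, and we use (12).

For the third, the projection property gives $\langle\bar z,\delta\rangle\ge0$, because $u^*\in U\Theta$. Also $|\langle\bar z,o\rangle|\le\frac12\|\bar z\|^2+\frac12\lambda$, and $\|\bar z\|^2\le\langle\bar z,z\rangle$.

Adding the three lines with weights $4\beta$, $4\beta$ and $16\beta^4$ gives $\mathbb E_t\langle G,u-y\rangle\ge2\|\delta\|^2-C\gamma$. Since $\|\hat u-y\|^2\le2\|\delta\|^2+2\lambda$,

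$$
2\|\delta_t\|^2\le\mathbb E_t\big[2\langle G_t,u_t-y_t\rangle-\|\hat u_t-y_t\|^2\big]+C\gamma_t. \tag{13}
$$

*Step 3: decomposing the comparator.* For $a=(\tau,i,\pm)$, let

$$
c_a=\tfrac1N\max\{\pm(\theta_\tau^*-\theta_{\tau-1}^*)^\top\tilde\phi_i,\ 0\}.
$$

Then $\sum_ac_a=\hat V$ and $c_a\le4R/N$. Put $f_t^*=\sum_ac_ah_a(t)$ and $s_t^*=y_t-f_t^*$. The definitions of $W$ and $h_a$ give $f_{t+1}^*=(I-\Xi_t)f_t^*+y_{t+1}-y_t$. Therefore

$$
s_1^*=y_1,\qquad s_{t+1}^*=s_t^*+\Xi_t(y_t-s_t^*).
$$

With $\xi_t=s_t-s_t^*$, the sum over $t$ of the brackets in (13) equals

$$
\underbrace{\sum\nolimits_t\big(2\langle G_t,\xi_t\rangle-\|\hat u_t-y_t\|^2\big)}_{\text{term (a)}}+2\underbrace{\sum\nolimits_a\sum\nolimits_t(w_{t,a}-c_a)\langle G_t,h_a(t)\rangle}_{\text{term (b)}} .
$$

*Step 4: term (a).* Let $\zeta_t=\hat u_t-y_t-\xi_t$. By (4), $\xi_{t+1}=\xi_t+\Xi_t(\zeta_t-G_t)$, so

$$
\|\xi_{t+1}\|_{\Xi_t^{-1}}^2=\|\xi_t\|_{\Xi_t^{-1}}^2+2\langle\xi_t,\zeta_t\rangle-2\langle\xi_t,G_t\rangle+\|\zeta_t-G_t\|_{\Xi_t}^2 .
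$$

We use three facts.

- By expansion, $2\langle\xi_t,\zeta_t\rangle=\|\hat u_t-y_t\|^2-\|\xi_t\|^2-\|\zeta_t\|^2$.
- Since $\Xi_t\preceq I/2$ for $t\ge1$, we have $\|\zeta_t-G_t\|_{\Xi_t}^2\le\|\zeta_t\|^2+2\|G_t\|_{\Xi_t}^2$.
- We have $\Xi_t^{-1}-I\preceq\Xi_{t-1}^{-1}$. Indeed, the matrices commute, and $t\mapsto(b+1/(t+3))^{-1}$ is 1-Lipschitz for $b\ge0$.

Substituting and telescoping gives

$$
\text{term (a)}\le\|\xi_1\|_{\Xi_0^{-1}}^2+2\sum\nolimits_t\|G_t\|_{\Xi_t}^2 .
$$

The first summand is at most $3(R+1)^2$. By (12) and $\mathrm{tr}\,\Xi_t=\lambda+k/(t+3)$,

$$
\mathbb E[\text{term (a)}]\le CT\lambda+Ck\log(eT).
$$

*Step 5: term (b).* Fix $a$, and write $l_t=\langle G_t,h_a(t)\rangle$. We have $\|G_t\|\le20\beta^4/\sqrt\lambda$ and $\|h_a(t)\|\le\|b_i\|\le\Gamma$. So $|\eta l_t|\le1/2$, and the weights stay positive.

By (4), $\eta\sum_tw_{t,a}l_t=w_{1,a}-w_{T+1,a}$. The inequality $\log(1-x)\ge-x-x^2$, valid for $|x|\le1/2$, gives

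$$
-\eta\sum\nolimits_tl_t\le\log(w_{T+1,a}/w_{1,a})+\eta^2\sum\nolimits_tl_t^2 .
$$

Using $c_a\log(w_{T+1,a}/c_a)\le w_{T+1,a}$, with the usual convention when $c_a=0$, we obtain

$$
\sum\nolimits_t(w_{t,a}-c_a)l_t\le\frac{w_{1,a}+c_a\log(c_a/w_{1,a})}{\eta}+\eta c_a\sum\nolimits_tl_t^2 .
$$

The constraint $b_ib_i^\top\preceq Q$ puts $b_i$ in the range of $Q$, with $b_i^\top Q^+b_i\le1$. Along an eigenvector of $Q$ with eigenvalue $\nu>0$, each step multiplies $h_a$ by a number in $[0,1-\lambda\nu/\Gamma^2]$. Summing the geometric series gives

$$
\sum\nolimits_t\|h_a(t)\|^2\le\frac{\Gamma^2}{\lambda}\,b_i^\top Q^+b_i\le\frac{\Gamma^2}\lambda .
$$

By (12), $\mathbb E\sum_tl_t^2\le C\Gamma^2/\lambda$. There are at most $2NT$ indices $a$, and the $c_a$ are fixed given $S_0$. Hence

$$
\mathbb E[\text{term (b)}]\le\frac{2T\lambda^3+\hat V\log(4R/\lambda^3)}\eta+\frac{C\eta\hat V\Gamma^2}\lambda\le CT\lambda+\frac{C\hat V\Gamma}{\sqrt\lambda}\log(eT).
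$$

The last step uses $\Gamma\le2R^2/\lambda$ and $\lambda\ge1/T$. Combining both terms with (11) and (13) proves the lemma. ∎

**Proof of Lemma 4.** For $\theta\in\Theta$, let $X_t(\theta)=\log q_{\theta_t^*}(x_t)-\log q_\theta(x_t)$. Then $|X_t|\le4R\le1/\eta_0$, and

$$
\mathbb E_tX_t(\theta)=\big[\hat A(\theta)-\hat A(\theta_t^*)-\nabla\hat A(\theta_t^*)^\top(\theta-\theta_t^*)\big]+e_t^\top(\theta-\theta_t^*).
$$

By Lemma 1, the bracket lies between $\Delta_t(\theta)/(2\beta)$ and $\beta\Delta_t(\theta)/2$. By Lemma 2(a), the last term is at most $\sqrt{2\gamma_t(\Delta_t(\theta)+4\mu)}$ in absolute value. Together with (8), this gives

$$
\frac{\Delta_t(\theta)}{4\beta}-C\gamma_t\le\mathbb E_tX_t(\theta)\le C\big(\Delta_t(\theta)+\gamma_t\big),\qquad \mathbb E_tX_t(\theta)^2\le8\beta^3\big(\Delta_t(\theta)+\mu\big).
$$

Write $X_{t,j}=X_t(\theta_{t,j})$ for $j\in\Lambda$. The meta-learner's weights are proportional to $\exp(-\eta_0\sum_{\tau<t}X_{\tau,j})$. Apply $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, to the ratio of successive sums of these quantities. This yields

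$$
\sum_t\sum_jp_{t,j}\big(X_{t,j}-\eta_0X_{t,j}^2\big)\le\sum_tX_{t,\lambda}+\frac{\log|\Lambda|}{\eta_0}.
$$

By the choice of $\eta_0$, we have $\mathbb E_t[X_{t,j}-\eta_0X_{t,j}^2]\ge\Delta_t(\theta_{t,j})/(8\beta)-C\gamma_t$. Take expectations and use the convexity of $\Delta_t$. ∎

## C Omitted Details for Section 5

Write $\nu=V/T$. Two of the proofs use the following instance. For $k\le d$ and $\pi\in(0,1]$, let $\phi=B\sigma/\sqrt k$, padded with zeros. Here $B\sim\mathrm{Bernoulli}(\pi)$, and $\sigma$ is an independent uniform element of $\{\pm1\}^k$. The span $F$ of the first $k$ coordinates has

$$
\lambda_F=\pi/k,\qquad \ell_F=\sqrt{\pi k}. \tag{14}
$$

### C.1 Proof of Corollary 1

Fix $F$ of dimension $k$. Diagonalize the restriction of the quadratic form $\Sigma$ to $F$, and let $m$ be its $\lceil k/2\rceil$-th largest eigenvalue.

The eigenvectors with eigenvalue at least $m$ span a space of dimension at least $k/2$. The first inequality of (1), applied to this space, gives $\ell_F\ge k\sqrt m/(4R)$.

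There are also at least $k/2$ eigenvectors with eigenvalue at most $m$. Once normalized in $\|\cdot\|_\Sigma$, they are orthogonal and have Euclidean length at least $m^{-1/2}$. The second inequality of (1), with (5), gives $\ell_F\ge\alpha\sqrt{k/(2m)}$.

Multiplying the two bounds yields $\ell_F^2\ge c\alpha k^{3/2}$. Substitution in (2) proves the upper bound.

For the lower bound, use (14) with $k=d$ and $\pi=\alpha\sqrt{2d}$. Khintchine's inequality $\mathbb E|v^\top\sigma|\ge\|v\|/\sqrt2$ verifies (5). Then $\rho\ge\min\{\pi/d,\ cd^{1/2}\alpha^{-1/3}\nu^{2/3}\}$, and the second entry is the smaller one for small $\nu$. ∎

### C.2 Proof of Corollary 2

Every $F$ has $k_F\le\min\{d,R^2/\lambda_F\}$. By (1),

$$
\rho_F\le\min\{\lambda_F,k_F/T\}+\min\{\lambda_F,C(k_F\nu^2/\lambda_F)^{1/3}\}.
$$

The first minimum is at most $\min\{d/T,R/\sqrt T\}$. The second is at most $C\min\{d^{1/4}\nu^{1/2},\nu^{2/5}\}$.

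Conversely, (14) with $\pi=k\lambda\le1$ gives $\rho\ge\min\{\lambda,(k\nu^2/\lambda)^{1/3}+k/T\}$. For the stationary term, take $k=\min\{d,\lfloor\sqrt T\rfloor\}$ and $\lambda=k/T$. For the drift term, take $k=\min\{d,\lfloor\nu^{-2/5}\rfloor\}$ and $\lambda=k^{1/4}\nu^{1/2}$. In both cases $k\lambda\le1$ and $\rho\ge\lambda$. ∎

### C.3 Proof of Corollary 3

Define

$$
\Psi(\lambda)=\min\big\{\lambda,\ \nu^{2/3}\lambda^{-(2+\omega)/(3s)}+\lambda^{-1/s}/T\big\}.
$$

The maximum of $\Psi$ has the order claimed for $\rho$. It is attained, up to constants, at $\lambda=2^{-js}$ for one of the available blocks $j$.

The coordinate space of block $j$ has $k_F=2^j$, $\lambda_F=2^{-js}$ and $\ell_F=2^{j(1-\omega)/2}$. So $\rho_F=\Psi(2^{-js})$, which proves the lower bound.

Now take any $F$, and write $\lambda=\lambda_F$. The Courant–Fischer theorem gives $k_F\le2\lambda^{-1/s}$. For $v\in F$, let $f$ be the part of $v^\top\phi$ from the blocks with $2^{-js}\ge\lambda/2$. Then $\|f\|_2^2\ge\frac12\|v\|_\Sigma^2$. The other blocks are independent of $f$ and centered, so $\|v^\top\phi\|_1\ge\|f\|_1$.

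Each retained block is active with probability at least $\pi=(\lambda/2)^{\omega/s}$. Hence $S=\mathbb E[f^2\mid(B_j)_j]$ satisfies $S\le\|f\|_2^2/\pi$ and $\mathbb ES=\|f\|_2^2$. By Khintchine's inequality,

$$
\|f\|_1\ge\mathbb E\sqrt{S/2}\ge\sqrt{\pi/2}\,\|f\|_2 .
$$

Thus $\|v^\top\phi\|_1\ge\frac12\sqrt\pi\,\|v\|_\Sigma$ on $F$, and (1) gives $\ell_F\ge\frac12\sqrt{\pi k_F}$. Substitution in (2) yields $\rho_F\le C\Psi(\lambda_F)$. ∎

## D Technical Lemmas

**Lemma 5 ([18, Lemma 1]).** *Let $Y_1,\dots,Y_N$ be i.i.d. random vectors with $\|Y_1\|\le M$ and $\|\mathbb EY_1Y_1^\top\|_{\rm op}\le1$. For every $u>0$,*

$$
\Pr\Big(\Big\|\frac1N\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top\Big\|_{\rm op}\ge u\Big)\le(2N)^2\exp\Big(-\frac{Nu^2}{16M^2+8M^2u}\Big).
$$

**Lemma 6 ([19, Theorem 2.1]).** *Let $X_1,\dots,X_N$ be i.i.d., and let $\mathcal F$ be a class of functions with values in $[0,M]$ and variance at most one. Put $\mathfrak R=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(X_i)$, with independent uniform signs $\sigma_i$. With probability at least $1-e^{-u}$,*

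$$
\sup_{f\in\mathcal F}\Big(\mathbb Ef(X_1)-\frac1N\sum_if(X_i)\Big)\le4\mathfrak R+\sqrt{\frac{2u}N}+\frac{4Mu}{3N}.
$$
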